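# The Price of Segments: Tight Worst-Case Limits on Lookahead in Continuous-Bitrate Video Streaming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A video player picks one bitrate per segment, so each choice determines when the next one is made. The analysis of the SODA controller (SIGCOMM 2024) removes this coupling by letting the bitrate change at fixed clock times. It obtains regret that is exponentially small in the prediction horizon $K$. We show that no controller has this guarantee when whole segments are downloaded, even with SODA's costs, continuous bitrates, and exact predictions. For every nondegenerate throughput range strictly inside the bitrate range, the optimal worst-case regret per segment is $\Theta(1/K)$.

Suppose further that throughput stays within a sufficiently small fraction $a$ of a nominal value, predictions err by at most $e\le a$, and $K$ exceeds a constant multiple of $\log(1/a)$. Then the optimal regret is $\Theta(a^4/K+a^2e+e^2)$. In the same regime, exact per-interval averages, which suffice for SODA's theorem, leave regret $\Theta(a^4)$. Finally, for small $a$ and exact predictions, we determine when exponential convergence returns. It holds if the slope of the throughput is below a small multiple of $1/a$, and it fails if slopes up to a large multiple of $1/a$ are allowed.

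## KEYWORDS

Adaptive bitrate streaming, Online control with predictions, Lower bounds

## 1 INTRODUCTION

Adaptive bitrate (ABR) controllers use throughput predictions to balance video quality, buffer safety, and bitrate switching. Longer and more accurate predictions are expensive to obtain, so a designer needs to know what they are worth.

Chen et al. [15] give an encouraging answer for their controller SODA. With exact predictions for $K$ steps, its regret per step is $O(\rho^K)$ for some $\rho<1$. Their proof uses a *time-based* formulation, in which bitrates change at fixed clock times. An actual player is *segment-based*: it keeps a bitrate until the current download ends. Chen et al. adopt the first formulation because the second is hard to analyze, and they connect the two heuristically.

We ask how much of their guarantee any controller can keep in the segment-based formulation.

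**Our Contributions.** We keep SODA's costs and the continuous bitrate range used in its analysis. Our lower bounds hold for all randomized controllers, and our upper bounds use deterministic ones. Items 2 to 4 assume that the relative throughput fluctuation $a$ is small and that $K$ is large enough.

1) **A Separation Between the Formulations.** With exact predictions, the optimal regret per segment is $\Theta(1/K)$ for every nondegenerate throughput range strictly inside the bitrate range (Theorem 4.3).
2) **A Tight Law for Horizon and Accuracy.** With prediction errors of at most $e\le a$, the optimal regret is $\Theta(a^4/K+a^2e+e^2)$ (Theorem 4.4).
3) **A Regularity Threshold.** With exact predictions, exponential convergence fails in every Hölder class of exponent below one. For Lipschitz traces, it is lost at slopes of order $1/a$ (Theorem 4.1 and Corollary 4.2).
4) **The Value of Interval Averages.** With the exact predictions used in SODA's analysis, the optimal regret is $\Theta(a^4)$ and does not tend to zero with $K$ (Theorem 4.5).

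**Table 1: Regret per step for small $a$ and sufficiently large $K$.**

| Formulation | Traces within $1\pm a$ | Predictions | Regret |
|---|---|---|---|
| Time-based [15] | all | exact averages | $O(\rho^K)$ |
| Segment-based | all | exact averages | $\Theta(a^4)$ |
| Segment-based | all | trace, error $e\le a$ | $\Theta(a^4/K+a^2e+e^2)$ |
| Segment-based | slope $\le C/a$, $C$ large | exact trace | $\Theta(a^4/K)$ |
| Segment-based | slope $\le c/a$, $c$ small | exact trace | $O(a^2\rho^K)$ |

## 2 THEORY GAPS, OPPORTUNITIES, AND REQUIREMENTS

**Theory Gaps.** SODA's guarantee rests on an exponentially decaying perturbation bound, which says that optimal trajectories forget their boundary conditions. The proof uses the strong convexity of the time-based problem.

Segments destroy this convexity. Let $B(s)$ be the buffer cost of finishing a segment $s$ time units late, and let $\omega$ be the throughput at that moment. As a function of the number of bits downloaded so far, this cost has second derivative

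$$\frac{B''(s)-B'(s)\,\omega'/\omega}{\omega^2}.$$

It is negative if the player is late while throughput rises quickly, or early while throughput falls quickly.

**Opportunities.** An optimal controller absorbs fluctuations in its buffer, so it runs late or early by an amount of order $a$. The formula then suggests that slopes of order $1/a$ cause nonconvexity. Such a slope can persist for time at most of order $a^2$. We show that a trace can plant nearly arbitrary nonconvex costs at scale $a^2$, while perturbations still decay at all larger scales.

**Requirements.** A lower bound must be built from the trace alone, because the cost functions are fixed. A matching controller must also avoid periodic returns to the target buffer level. Such a return moves the buffer by order $a$, whereas the optimal rate only pays for movements of order $a^2$.

## 3 MODEL OVERVIEW

### 3.1 A Segment-Based ABR Formulation

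We normalize the segment duration and the nominal throughput to 1. A *trace* is a positive, piecewise continuous function $\omega$ on $\mathbb R$. A session starts with $t_0=0$, $x_0=\bar x$, and $r_0=1$. At time $t_{n-1}$ the controller selects a bitrate $r_n$. As in [7, 11], the completion time $t_n$ and buffer level $x_n$ satisfy

$$\int_{t_{n-1}}^{t_n}\omega=r_n,\qquad x_n=x_{n-1}+1-(t_n-t_{n-1}).$$

We use the costs of [15], with $v(r)=1/r$:

$$\mathrm{cost}=\sum_{n=1}^N\Big(v(r_n)+\beta\, b(x_n)+\gamma\big(v(r_n)-v(r_{n-1})\big)^2\Big).$$

Here $b(x)=(\bar x-x)^2$ for $x\le\bar x$, and $b(x)=\epsilon(x-\bar x)^2$ otherwise. A trajectory is *feasible* if $r_n\in[r_{\min},r_{\max}]$ and $x_n\in[x_{\min},x_{\max}]$ for all $n$. Infeasible trajectories have infinite cost.

The *system parameters* are arbitrary subject to

$$\beta,\gamma>0,\qquad 0<\epsilon\le1,\qquad 0<r_{\min}<1<r_{\max},\qquad x_{\min}<\bar x<x_{\max}.$$

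Unless stated otherwise, all constants depend only on these parameters. The positive constants $c$ and $C$ may change from line to line.

**Trace Classes.** Let $\Omega(a)$ be the set of traces with $|\omega-1|\le a$. A *modulus* is a continuous, concave, nondecreasing function $\Phi:[0,\infty)\to[0,2a]$ with $\Phi(1)\ge a$. Let $\Omega(a,\Phi)$ contain the traces in $\Omega(a)$ that satisfy $|\omega(t)-\omega(t')|\le\Phi(|t-t'|)$. The choice $\Phi\equiv2a$ gives all of $\Omega(a)$. For $\lambda>0$, define the *critical scale*

$$g(\lambda)=\max\{h\ge0:\ h\le\lambda a\,\Phi(h)\}\ \le\ 2\lambda a^2.$$

### 3.2 Incorporating Throughput Predictions

When it selects $r_n$, the controller knows the trace up to time $t_{n-1}$. It also receives one of two kinds of prediction.

- **Trace predictions with error $e$:** a piecewise continuous function within $e$ of $\omega$ on $[t_{n-1},t_{n-1}+K]$. They are *exact* if $e=0$.
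- **Interval averages:** the exact values $\int_{k-1}^k\omega$ for integers $k\le n+K-1$, as in [15].

For a trace class and a kind of prediction, the optimal regret per segment is

$$\mathrm{Reg}=\inf_{\mathrm{ALG}}\ \limsup_{N\to\infty}\ \sup\ \frac{\mathbb E\,\mathrm{cost}(\mathrm{ALG})-\mathrm{cost}(\mathrm{OPT})}{N}.$$

The supremum is over traces and valid predictions, and OPT is the offline optimum. In all our settings $\mathrm{cost}(\mathrm{OPT})=\Theta(N)$, so the optimal asymptotic competitive ratio is $1+\Theta(\mathrm{Reg})$.

### 3.3 Control Mechanism

Our controller plans completion times. Let $s_n=t_n-n=\bar x-x_n$ be the *lateness* of segment $n$. A *plan* for a trace $w$ and an integer interval $I$ is a cheapest lateness sequence under $w$ that vanishes outside $I$ (see Appendix A.1).

**Algorithm 1** ($K\ge7$). Let $M=\lfloor(K-3)/2\rfloor$. For each block $\mathcal B_j=\{jM+1,\dots,(j+1)M\}$:

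1. At time $t_{jM}$, form an estimate $w^j$. With trace predictions, join the observed past to the prediction. With interval averages, use the step function of all known averages. Set $w^j=1$ beyond the horizon.
2. Compute a plan $s^j$ for $w^j$ and $I_j=\mathcal B_{j-1}\cup\mathcal B_j\cup\mathcal B_{j+1}$.
3. For each $n\in\mathcal B_j$, select $r_n=\int_{t_{n-1}}^{n+s^j_n}w^j$.

The controller does not need to know $a$, $e$, or $\Phi$.

## 4 THEORETICAL INSIGHTS

There are constants $a_0,\lambda_0,\lambda_1,c,C>0$ and $\rho\in(0,1)$ for which the following results hold.

### 4.1 Exact Predictions

The critical scale determines what lookahead can achieve.

**Theorem 4.1.** *Let $0<a\le a_0$ and $K\ge7$, and let $\Phi$ be a modulus. With exact trace predictions on $\Omega(a,\Phi)$,*

$$c\,\frac{g(\lambda_0)^2}{K}\ \le\ \mathrm{Reg}\ \le\ C\left(\frac{g(\lambda_1)^2}{K}+a^2\rho^K\right).$$

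*The lower bound uses only infinitely differentiable traces.*

Consider $\Phi(u)=\min\{2a,\Lambda u^\alpha\}$ with $\Lambda\ge a$ and $0<\alpha\le1$. For $\alpha<1$, we have $g(\lambda)=\min\{2\lambda a^2,(\lambda a\Lambda)^{1/(1-\alpha)}\}$. For $\alpha=1$, the scale is $2\lambda a^2$ if $\lambda a\Lambda\ge1$ and zero otherwise. This gives the following corollary.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\Phi(u)=\min\{2a,\Lambda u^\alpha\}$ with $\Lambda\ge a$.*

- *If $0<\alpha<1$, then $\mathrm{Reg}=\Theta\big(\min\{a^4,(a\Lambda)^{2/(1-\alpha)}\}/K\big)$ for all sufficiently large $K$. The constants also depend on $\alpha$.*
- *If $\alpha=1$ and $a\Lambda<1/\lambda_1$, then $\mathrm{Reg}\le Ca^2\rho^K$.*
- *If $\alpha=1$ and $a\Lambda\ge1/\lambda_0$, then $\mathrm{Reg}=\Theta(a^4/K)$ for $K\ge C\log(1/a)$.*

The rate in $K$ does not require small fluctuations.

**Theorem 4.3.** *Let $r_{\min}<\omega_{\min}<\omega_{\max}<r_{\max}$. With exact trace predictions on the class of all traces with values in $[\omega_{\min},\omega_{\max}]$, we have $\mathrm{Reg}=\Theta(1/K)$. The constants also depend on $\omega_{\min}$ and $\omega_{\max}$.*

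These parameters can be chosen to satisfy Assumption A.1 of [15]. The same traces and cost functions then give exponential convergence in the time-based formulation [15, Theorem A.3] and convergence at rate $1/K$ in the segment-based one.

### 4.2 Inexact Predictions

**Theorem 4.4.** *Let $0<a\le a_0$, $0\le e\le a$, and $K\ge7$. With trace predictions of error $e$ on $\Omega(a)$,*

$$c\left(\frac{a^4}K+a^2e+e^2\right)\le\mathrm{Reg}\le C\left(\frac{a^4}K+a^2e+e^2+a^2\rho^K\right).$$

*The two sides agree up to constants when $K\ge C\log(1/a)$.*

The bound of [15, Theorem A.8] is linear in small prediction errors. Theorem 4.4 shows that linear dependence is unavoidable with segments, and that its coefficient has order $a^2$. It also shows that a horizon beyond order $\log(1/a)+a^2/e$ improves the regret by at most a constant factor.

### 4.3 Interval Averages

**Theorem 4.5.** *Let $0<a\le a_0$ and $K\ge7$. With interval averages on $\Omega(a)$,*

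$$ca^4\le\mathrm{Reg}\le C(a^4+a^2\rho^K).$$

*The lower bound holds even if all future averages are known.*

Interval averages therefore cannot make a segment-based controller asymptotically optimal. They do give fourth-order accuracy in $a$, which supports their use on stable networks.

## 5 RELATED WORK

### 5.1 Adaptive Bitrate Streaming

The closest work is SODA [15], from which we take the costs and the comparison between formulations. MPC [7] plans over segments without a regret guarantee. BOLA [11] has a guarantee for segments under stationary random throughput, with a gap that shrinks with the buffer size. Its analysis has no switching cost and no predictions. Zou et al. [8] study the value of accurate predictions empirically. We know of no earlier matching bounds on lookahead for the segment-based problem studied here.

### 5.2 Online Optimization with Predictions

Li, Qu, and Li [9] prove exponential upper and lower bounds for strongly convex problems. Lin et al. [12, 13] derive exponential guarantees from perturbation bounds, including for nonlinear systems that are regular near the offline optimum. Appendix C.2 gives smooth traces on which such perturbation bounds fail.

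Competitive ratios of $1+O(1/K)$ are known for convex [6] and nonconvex [10] problems with switching costs. The upper bound in Theorem 4.3 is an application of the synchronization idea of [10]. The negative result in [10] uses hitting costs that are flat near their minimizers. In our lower bounds the buffer cost is fixed and strongly convex, and only the throughput varies.

### 5.3 Proof Techniques

We use Widman's hole-filling argument [1], the decay of inverses of banded matrices [3], overlapping planning windows [14], the rotated costs of economic MPC [5], and the random-sign lower bound for prediction with experts [4]. Our double-well construction resembles a Frenkel–Kontorova chain [2]. The new steps are realizing such chains by throughput traces and proving perturbation decay down to the matching scale.

## 6 LIMITATIONS AND FUTURE WORK

Our results are worst-case, and we have not measured how often real traces show these effects. The model has continuous bitrates and no pauses or request latency. Apart from Theorem 4.3, the results need small $a$, and the constants are not optimized. We do not show that the term $a^2\rho^K$ is necessary. Algorithm 1 solves a nonconvex planning problem whose running time we do not analyze.

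## 7 CONCLUSION

The time-based formulation changes what predictions can achieve. With segments and continuous bitrates, exact lookahead reduces worst-case regret only at rate $1/K$. For small fluctuations, the loss is of fourth order in their size, and exponential convergence returns when throughput changes slowly enough.

## A PROOF OUTLINE

We first rewrite the cost in terms of lateness. We then state the perturbation bound behind the upper bounds and the construction behind the lower bounds. We decrease $a_0$ finitely many times without further comment.

### A.1 Theoretical Problem Setting

Let $B(s)=\beta b(\bar x-s)$, which equals $\beta s^2$ for $s\ge0$ and $\epsilon\beta s^2$ for $s<0$. Let $[r]$ be the projection of $r$ onto $[r_{\min},r_{\max}]$, and define

$$H(r,r')=\frac{(r-1)^2}{[r]}+\gamma\left(\frac1{[r]}-\frac1{[r']}\right)^2.$$

Then $c(r-1)^2\le H(r,r')\le C\big((r-1)^2+(r'-1)^2\big)$. On $[r_{\min},r_{\max}]^2$, the function $H$ is smooth and vanishes only at $(1,1)$, where its Hessian is positive definite.

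For a trace $w$ and any real sequence $s$, put

$$r_n=\int_{n-1+s_{n-1}}^{n+s_n}w,\qquad \ell_n^w(s)=H(r_n,r_{n-1})+B(s_n).$$

The term $\ell_n^w$ depends only on $s_{n-2},s_{n-1},s_n$. We have $1/r=2-r+(r-1)^2/r$ and $\sum_{n=1}^N r_n=\int_0^{t_N}\omega$. Hence every feasible trajectory satisfies

$$\mathrm{cost}=2N-\int_0^N\omega+\sum_{n=1}^N\ell^\omega_n(s)+O(1).\tag{1}$$

A *plan* for $(w,I)$ minimizes $\sum_n\ell_n^w(s)$ over real sequences that vanish outside the finite interval $I$. The sum runs over the terms that involve an index in $I$. Plans exist by continuity and coercivity.

Define

$$P_n=\partial_1H(r_n,r_{n-1})+\partial_2H(r_{n+1},r_n),\qquad q_n=P_n-P_{n+1}.$$

When the bitrates are interior, the one-sided derivatives of the sum with respect to $s_n$ are

$$B'(s_n)+w\big((n+s_n)\pm\big)\,q_n.\tag{2}$$

Write $(Lu)_n=2u_n-u_{n-1}-u_{n+1}$. At $r\equiv1$, the map $r\mapsto P$ vanishes and has derivative $2+2\gamma L$.

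### A.2 Perturbations Decay to the Critical Scale

**Lemma A.1.** *There is a constant $C_0$ such that every plan for a trace with $|w-1|\le2a$ satisfies $|s_n|\le C_0a$ for all $n$.*

Let $C_1=C_0+4$, and assume $C_1a\le1/8$. We say that $w$ is *$\eta$-close to $\omega$ at index $n$* if $a|w-\omega|\le\eta$ on $[n-\frac54,n+\frac14]$ and

$$\left|\int_{n-1+s'}^{n+s}(w-\omega)\right|\le\eta\quad\text{whenever }|s|,|s'|\le C_1a.$$

**Lemma A.2.** *There are constants $\lambda_1\ge1$ and $\rho\in(0,1)$ with the following property. Let $s^*$ be a plan for $(\omega,I^*)$, where $\omega\in\Omega(a,\Phi)$. Let $s$ be a plan for $(w,I)$, where $I\subseteq I^*$, $|w-1|\le2a$, and $w$ is $\eta$-close to $\omega$ at all indices up to $\max I+2$. Then, with $g=g(\lambda_1)$ and $d(n)=\mathrm{dist}(n,\mathbb Z\setminus I)$,*

$$|s_n-s_n^*|\le C\big(g+\eta+a\rho^{d(n)}\big).$$

**Proposition A.3.** *Let $\eta=2e$ for trace predictions with $e\le a$, and let $\eta=(4C_1+2)a^2$ for interval averages. On $\Omega(a,\Phi)$, Algorithm 1 is feasible and its asymptotic regret per segment is at most*

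$$C\big(g^2/K+g\eta+\eta^2+a^2\rho^K\big).$$

Since $g\le2\lambda_1a^2$, this gives the upper bounds in Theorems 4.1, 4.4, and 4.5.

### A.3 Planting Costs with Throughput

We first build a trace that makes it optimal to be alternately late and early. Let $r_n^\circ=1+(-1)^n\kappa a$ for a small constant $\kappa$, and put $p_n=-q_n(r^\circ)$. By periodicity and the linearization of $P$,

$$p_{n+1}=-p_n,\qquad p:=|p_n|=(4+16\gamma)\kappa a+O(\kappa^2a^2).$$

Define $\sigma_n$ by $B'(\sigma_n)=p_n$, and let $\tau_n=n+\sigma_n$. Then $|\sigma_n|=\Theta(\kappa a)$, and we may assume $|\sigma_n|\le1/16$.

Fix a smooth function $\chi$ with support in $[\frac14,\frac34]$, values in $[0,4]$, and integral 1. Let $\chi_n(t)=\chi(t-n+1)$ and

$$\omega^\circ=1+\sum_n(r_n^\circ-1-\sigma_n+\sigma_{n-1})\chi_n.$$

Then $\int_{\tau_{n-1}}^{\tau_n}\omega^\circ=r_n^\circ$. Fix $\kappa$ so that $|\omega^\circ-1|\le a/4$ and $|(\omega^\circ)'|\le a/2$.

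Now take real numbers $\mu_n$ and continuous, piecewise $C^1$ functions $\psi_n$ supported in $[-\frac18,\frac18]$. Define

$$\omega(t)=\omega^\circ(t)-\sum_n\frac{\psi_n'(t-\tau_n)}{p_n}+\sum_n\mu_n\chi_n(t).\tag{3}$$

Write $y_n=t_n-\tau_n$ and $G_n(y)=B(\sigma_n+y)-B(\sigma_n)-p_ny$. The function $G_n$ is convex and satisfies $G_n(y)\ge\epsilon\beta y^2$. For $|y|\le|\sigma_n|$ it equals $k_ny^2$, where $k_n\in\{\beta,\epsilon\beta\}$.

The next lemma says that the trace (3) adds $\psi_n$ to the cost of step $n$.

**Lemma A.4.** *Suppose the trace (3) lies in $\Omega(a)$. There are a number $A_N$ and functions $V_n$, independent of the trajectory, such that every feasible trajectory satisfies*

$$\mathrm{cost}=A_N+\sum_{n=1}^N\big(R_n+V_n(y_n)\big)+O(1),$$

*where:*

*(i) $c(r_n-r_n^\circ)^2\le R_n\le C\big((r_n-r_n^\circ)^2+(r_{n-1}-r_{n-1}^\circ)^2\big)$.*

*(ii) $V_n(y)=G_n(y)+\psi_n(y)$ for $|y|\le\frac18$, and $V_n(y)\ge\epsilon\beta y^2/2$ otherwise.*

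*(iii) If $|y_{n-1}|,|y_n|\le\frac18$, then*

$$r_n-r_n^\circ=y_n-y_{n-1}+\mu_n-\frac{\psi_n(y_n)}{p_n}+\frac{\psi_{n-1}(y_{n-1})}{p_{n-1}}.$$

Each lower bound draws a random trace. By averaging, it suffices to consider a deterministic controller. We may assume that it is feasible on every trace drawn, since otherwise its expected cost is infinite.

## B PROOFS OF THE PERTURBATION AND UPPER BOUNDS

### B.1 Proof of Lemma A.1

We have $|r_n-1|\le2(a+|s_n|+|s_{n-1}|)$. Therefore

$$cs_n^2\le\ell_n^w(s)\le C(a^2+s_n^2+s_{n-1}^2+s_{n-2}^2).$$

Fix $n$, and let $E_k=\sum_{|i-n|\le2k}s_i^2$. Setting these entries to zero changes only the terms $\ell_i^w$ with $n-2k\le i\le n+2k+2$. By optimality,

$$E_k\le C\big((k+1)a^2+E_{k+1}-E_k\big).$$

Thus $E_k\le\vartheta E_{k+1}+(k+1)a^2$, where $\vartheta=C/(C+1)<1$. The sequence $E_k$ is bounded because $s$ has finite support. Iterating gives $s_n^2=E_0\le a^2\sum_{k\ge0}(k+1)\vartheta^k$. ∎

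### B.2 Proof of Lemma A.2

For $h>g$, the definition of $g$ gives $\lambda_1a\Phi(h)<h$. Continuity and monotonicity then give

$$a\Phi(h)\le(h+g)/\lambda_1\quad\text{for all }h\ge0.\tag{4}$$

Let $\delta=s-s^*$ and fix $n\in I$. By Lemma A.1, all bitrates in both plans are $1+O(a)$, so (2) applies. At a minimum, zero lies between the two one-sided derivatives. Hence

$$B'(s_n)+u_nq_n=0,\qquad B'(s_n^*)+u_n^*q_n^*=0.\tag{5}$$

Here $u_n$ lies between the one-sided limits of $w$ at $n+s_n$, and $u_n^*$ lies between those of $\omega$ at $n+s_n^*$. In particular, $|u_n-u_n^*|\le\Phi(|\delta_n|)+\eta/a$. Dividing by $u_n$ and $u_n^*$ and subtracting gives

$$\frac{B'(s_n)-B'(s_n^*)}{u_n}+q_n-q_n^*=B'(s_n^*)\left(\frac1{u_n^*}-\frac1{u_n}\right)=O\big(a\Phi(|\delta_n|)+\eta\big).$$

The first term equals $D_n\delta_n$ for some $D_n\in[\epsilon\beta,4\beta]$.

For $n-1\le k\le n+2$, closeness gives

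$$r_k-r_k^*=\delta_k-\delta_{k-1}+O(a|\delta_k|+a|\delta_{k-1}|+\eta).$$

The derivative of $P$ is within $O(a)$ of $2+2\gamma L$ at these bitrates, so

$$q_n-q_n^*=\big((2L+2\gamma L^2)\delta\big)_n+O\Big(a\max_{|k-n|\le2}|\delta_k|+\eta\Big).$$

Set $D_n=\beta$ outside $I$. Define $T=\mathrm{diag}(D_n)+2L+2\gamma L^2$ on $\ell^2(\mathbb Z)$, and let $f=T\delta$. For $n\in I$, the estimates above and (4) yield

$$|f_n|\le C\Big((a+\lambda_1^{-1})\max_{|k-n|\le2}|\delta_k|+g+\eta\Big).$$

For $n\notin I$, Lemma A.1 yields $|f_n|\le Ca$.

The operator $T$ is symmetric, has bandwidth 2, and has spectrum in $[\epsilon\beta,C_T]$ for a constant $C_T$. Consider the series $T^{-1}=C_T^{-1}\sum_i(1-T/C_T)^i$. Its terms decay geometrically in norm, and those with $2i<|n-k|$ have zero $(n,k)$ entry. Thus $|(T^{-1})_{nk}|\le C\rho^{2|n-k|}$ for a constant $\rho\in(0,1)$.

Let $m_n=g+\eta+a\rho^{d(n)}$ and $Z=\max_n|\delta_n|/m_n$, which is finite. Since $m_k\le\rho^{-|n-k|}m_n$, we have $|f_n|\le C\big((a+\lambda_1^{-1})Z+1\big)m_n$ for all $n$. Applying $T^{-1}$ gives

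$$Z\le C'\big((a+\lambda_1^{-1})Z+1\big),$$

where $C'\ge1$ does not depend on $\lambda_1$. Choose $\lambda_1=4C'$ and $a_0\le1/(4C')$. Then $Z\le2C'$. ∎

### B.3 Proof of Proposition A.3

**Feasibility.** In both prediction models, $\eta\le2a$ and $|w^j-1|\le2a$. Suppose $|s_{jM}|\le C_1a$. Since $2M+3\le K$, the predictions cover all times up to $(j+2)M+\frac94$. It follows that $w^j$ is $\eta$-close to $\omega$ at all indices up to $(j+2)M+2$. For trace predictions this is immediate. For averages, use that $|w^j-\omega|\le2a$ and that $w^j-\omega$ integrates to zero between consecutive integers.

Let $n\in\mathcal B_j$, and suppose $|s_{n-1}|\le C_1a$. Step 3 of the algorithm gives

$$\int_{n+s_n^j}^{t_n}\omega=\int_{t_{n-1}}^{n+s_n^j}(w^j-\omega),\qquad\text{so}\qquad|s_n-s_n^j|\le2\eta.\tag{6}$$

By Lemma A.1, $|s_n|\le C_1a$. Induction shows that this holds throughout the session. All bitrates are therefore $1+O(a)$, and the trajectory is feasible.

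**Sensitivity near the optimum.** Let $s^*$ be a plan for $(\omega,\{1,\dots,N\})$, and let $J=\sum_{n=1}^{N+2}\ell_n^\omega$. Extend all trajectories by zero. By (1), the regret is at most $J(s)-J(s^*)+O(1)$.

Call block $j$ *interior* if $I_j\subseteq\{1,\dots,N\}$. Replace $s$ by $s^*$ outside the interior blocks. This changes $J$ by $O(M)$, which does not affect the asymptotic regret.

Put $\Delta=C(g+\eta+a\rho^M)$ with $C$ large. By Lemma A.2, $|s_n^j-s_n^*|\le\Delta$ whenever $n$ is within distance 2 of an interior block $\mathcal B_j$. Let $\mathcal T$ be the box of sequences $z$ supported in $\{1,\dots,N\}$ with $|z_n-s_n^*|\le\Delta$ and $|z_n|\le C_1a$. By (6), we may take $s\in\mathcal T$.

Subtract the second equation of (5) from (2). This shows that the one-sided partial derivatives of $J$ on $\mathcal T$ are $O(\Delta+a\Phi(\Delta))$, which is $O(\Delta)$ by (4). Hence $J$ is $C\Delta$-Lipschitz in each coordinate on $\mathcal T$.

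**Replacing one block.** Let $z\in\mathcal T$ agree with $s^*$ on an interior block $\mathcal B_j$. Obtain $z'$ by overwriting that block with $s^j$. We claim that

$$J(z')-J(z)\le C(\Delta^2+M\eta\Delta).\tag{7}$$

In both sequences, overwrite the two entries on each side of the block with those of $s^j$. This changes the left side of (7) by $O(\Delta^2)$. The remaining difference depends only on the block and those four entries. If it is evaluated under $w^j$, it is nonpositive because $s^j$ is a plan.

By (2) and closeness, replacing $w^j$ with $\omega$ changes each partial derivative in the block by $O(\eta)$. Indeed, $q_n=O(a)$ changes by $O(\eta)$, and the trace changes by at most $\eta/a$. The two sequences differ in $M$ coordinates, each by at most $\Delta$. This proves (7).

Start from $s^*$ and apply (7) to each interior block in turn. Then pass from the planned lateness to the actual lateness. By (6), this last change costs $O(\eta\Delta)$ per segment. The regret per segment is therefore at most

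$$C(\Delta^2/M+\eta\Delta)\le C\big(g^2/K+g\eta+\eta^2+a^2\rho^K\big).\qquad∎$$

## C PROOFS FOR EXACT PREDICTIONS

### C.1 Proof of Lemma A.4

Let $R_n$ be $H(r_n,r_{n-1})$ minus its affine approximation at $(r_n^\circ,r_{n-1}^\circ)$. Smoothness gives the upper bound in (i).

On a fixed small ball around $(1,1)$, strong convexity gives the lower bound. On the rest of $[r_{\min},r_{\max}]^2$, the function $H$ is at least a positive constant, while the affine approximation is $O(a)$. The lower bound therefore holds there too.

The linear terms of these approximations sum to $\sum_nP_n(r^\circ)(r_n-r_n^\circ)+O(1)$. Put $z_n=\int_{\tau_n}^{t_n}\omega$, so that

$$r_n=z_n-z_{n-1}+\int_{\tau_{n-1}}^{\tau_n}\omega.$$

Summation by parts turns the linear terms into $-\sum_np_nz_n+O(1)$ plus a quantity independent of the trajectory. The cost identity now follows from (1) with

$$V_n(y)=B(\sigma_n+y)-B(\sigma_n)-p_n\int_{\tau_n}^{\tau_n+y}\omega+\psi_n(0).$$

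For $|y|\le\frac18$, we have $\omega(\tau_n+y)=1-\psi_n'(y)/p_n$, so $V_n=G_n+\psi_n$. For $|y|>\frac18$, the facts $\psi_n(\pm\frac18)=0$ and $|\omega-1|\le a$ give

$$V_n(y)\ge G_n(y)-pa|y|\ge\epsilon\beta y^2/2.$$

This proves (ii). Integrating (3) from $t_{n-1}$ to $t_n$ proves (iii). ∎

### C.2 Proof of the Lower Bound in Theorem 4.1

Let $h=g(\lambda_0)$, where $\lambda_0\le1$ is chosen below. We may assume $h>0$. Note that $2h\le4a^2<|\sigma_n|$.

**Two wells.** For $k\in\{\beta,\epsilon\beta\}$, fix a smooth function $U_k\ge0$ that vanishes exactly at $\pm1$ and equals $k(\zeta^2-1)$ for $|\zeta|\ge2$. Fix a smooth $Q:\mathbb R\to[0,1]$ that is supported in $(0,2)$ and equals 1 on $[\frac12,\frac32]$.

For $\xi_n\in\{0,\pm1\}$ and a constant $\nu\in(0,1]$, use (3) with $\mu_n=0$ and

$$\psi_n(h\zeta)=h^2\big(U_{k_n}(\zeta)-k_n(\zeta^2-1)+\nu Q(\xi_n\zeta)\big).$$

Each $\psi_n$ is smooth and supported in $[-2h,2h]$.

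**Admissibility.** The function $\pi=\omega-\omega^\circ$ satisfies $|\pi|\le Ch/a$ and $|\pi'|\le C/a$. Let $u=|t-t'|$. Using $h\le\lambda_0a\Phi(h)$ and the concavity of $\Phi$, we obtain

$$|\pi(t)-\pi(t')|\le\frac Ca\min\{h,u\}\le C\lambda_0\Phi(h)\min\{1,u/h\}\le C\lambda_0\Phi(u).$$

Choose $\lambda_0$ so that this is at most $\Phi(u)/2$ and so that $|\pi|\le a/2$. We also have $|\omega^\circ(t)-\omega^\circ(t')|\le\frac a2\min\{1,u\}\le\Phi(u)/2$. Thus $\omega\in\Omega(a,\Phi)$.

**Costs of the wells.** Move the constants $k_nh^2$ into $A_N$, and call $R_n+V_n(y_n)-k_nh^2$ the *excess* of step $n$. For $|\zeta|\le2$,

$$V_n(h\zeta)-k_nh^2=h^2\big(U_{k_n}(\zeta)+\nu Q(\xi_n\zeta)\big).$$

For $|\zeta|>2$, the left side is at least $3k_nh^2$, by Lemma A.4(ii) and the convexity of $G_n$. Every excess is therefore nonnegative.

Say that step $n$ is *in well $\pm1$* if $|y_n\mp h|\le h/4$. A step in neither well has excess at least $ch^2$. If steps $n-1$ and $n$ are in opposite wells, Lemma A.4(iii) gives

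$$|r_n-r_n^\circ|\ge\tfrac32h-Ch^2/a\ge h,$$

so $R_n\ge ch^2$. Neither constant depends on $\nu\le1$. Fix $\nu$ so that both excesses are at least $\nu h^2$.

**Remark.** When $\xi\equiv0$, both $y\equiv h$ and $y\equiv-h$ have zero excess. Each is optimal on any interval given its first two and last two entries, since these entries fix the boundary terms in Appendix C.1. The two trajectories stay $2h$ apart however long the interval is. Thus the segment-based analogue of [15, Definition A.1] fails.

**The online cost.** Let $X=\lceil\bar x-x_{\min}\rceil$, so that feasible trajectories have $t_n\le n+X$. Divide the segments into epochs of length $K+X+2$. At the last index of each epoch, let $\xi_n$ be an independent uniform sign. Set $\xi_n=0$ elsewhere.

Consider an epoch with first index $i$ and last index $n$. The sign $\xi_n$ affects the trace only after time $n-\frac14$. All predictions used to select $r_1,\dots,r_i$ end before that time, and so does download $i$. Hence $y_i$ is independent of $\xi_n$, and $\xi_ny_i\ge0$ with probability at least $\frac12$.

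On this event, one of three things happens:

- Some step of the epoch is in neither well.
- Two consecutive steps of the epoch are in opposite wells.
- Step $n$ is in well $\xi_n$, where $Q=1$.

Each case costs at least $\nu h^2$. The expected excess of the epoch is therefore at least $\nu h^2/2$.

**The offline cost.** Form groups of $m$ consecutive epochs, and let $S$ be the sum of the signs in a group. Throughout the group, the comparator takes $y_n=-h$ if $S\ge0$ and $y_n=h$ otherwise. This is feasible, because its lateness is $O(a)$ and its bitrates are $1+O(a)$.

The comparator has $\psi_n(y_n)=\nu h^2$ at exactly $(m-|S|)/2$ indices of the group, and $\psi_n(y_n)=0$ at the others. By Lemma A.4(iii), $r_n-r_n^\circ$ is $O(h)$ at the start of a group. It is $O(h^2/a)=O(ah)$ at and just after a penalized index, and zero elsewhere.

Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{m/3}$. Apart from an $O(1)$ term at the start of the session, the expected excess per group is thus at most

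$$\frac{\nu h^2}2\big(m-\sqrt{m/3}\big)+C_2h^2+C_2ma^2h^2,$$

where $C_2$ does not depend on $m$. Choose a constant $m$ with $\frac\nu2\sqrt{m/3}\ge3C_2$, and then require $ma_0^2\le1$.

The controller loses at least $C_2h^2$ per group in expectation. A group contains $m(K+X+2)$ segments, so $\mathrm{Reg}\ge ch^2/K$. This argument holds for every $K\ge1$. ∎

### C.3 Proof of Theorem 4.3

Rescale bitrates so that the midpoint of the throughput range is 1. Up to a common factor in the cost, this only changes the system parameters. The trace class then contains $\Omega(a)$ for some fixed $a\in(0,a_0]$, and Appendix C.2 gives the lower bound.

For the upper bound, the controller starts block $j$ at time $jK$. It plays the cheapest feasible sequence of $K$ segments that ends at time $(j+1)K$. Its prediction covers this whole period.

Choose $\vartheta>0$ with $(1-\vartheta)\omega_{\min}\ge r_{\min}$ and $(1+\vartheta)\omega_{\max}\le r_{\max}$. Let $u_n=\vartheta\,\mathrm{dist}(n,K\mathbb Z)$. The lateness sequences $u$ and $-u$ both satisfy the bitrate constraints. These are difference constraints on the cumulative bit counts $\int_0^{n+s_n}\omega$, so they are preserved by pointwise minima and maxima of lateness sequences.

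Clip the offline optimal lateness to $[-u_n,u_n]$. The result satisfies the bitrate constraints, and it satisfies the buffer constraints because clipping moves each entry toward zero. It vanishes at multiples of $K$ and differs from the optimum at $O(1)$ indices per block. All stage costs are bounded, including the switching costs between blocks. The controller therefore loses $O(1)$ per block. ∎

## D PROOFS FOR INEXACT PREDICTIONS

Exact predictions are valid for every $e$, so Appendix C.2 with $\Phi\equiv2a$ gives $\mathrm{Reg}\ge ca^4/K$. Let $e>0$. We prove two more bounds, both valid for every $K$:

$$\mathrm{Reg}\ge ca^2\min\{e,a^2\}\qquad\text{and}\qquad\mathrm{Reg}\ge ce^2.$$

Since $a^2e\le a^2\min\{e,a^2\}+e^2$, they complete the proof of Theorem 4.4.

### D.1 The Linear Term

Let $\mu=c_0\min\{e,a^2\}$ for a constant $c_0\le\frac14$. Use (3) with independent uniform $\mu_n\in\{\pm\mu\}$ and

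$$\psi_n(y)=\frac{pa}4\max\big\{0,\ \min\{|y|,\tfrac18-|y|\}\big\}.$$

The trace lies in $\Omega(a)$. The prediction is always the trace with every $\mu_n$ set to zero, and its error is at most $4\mu\le e$.

Lemma A.4(ii) gives $V_n(0)=0$ and $V_n(y)\ge ca^2|y|$. Here we use $\psi_n$ for $|y|\le\frac1{16}$ and the quadratic bound otherwise. By parts (i) and (iii), the feasible comparator $y\equiv0$ has $R_n+V_n\le C\mu^2$ for $n\ge3$.

Fix all signs except that of $\mu_n$, and compare the controller's two runs. Suppose that $|y_{n-1}|,|y_n|\le\frac18$ in both. The traces agree until time $n-\frac34>t_{n-1}$, so the runs have the same $y_{n-1}$ and the same $r_n$. By part (iii), their values of $y_n$ differ by at least $2\mu/(1+a/4)\ge\mu$.

If the supposition fails, then one of those four values exceeds $\frac18\ge\mu$ in magnitude. In either case, $\mathbb E(|y_{n-1}|+|y_n|)\ge\mu/2$.

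It follows that $\mathrm{Reg}\ge ca^2\mu-C\mu^2$, with constants independent of $c_0$. Choosing $c_0$ small proves the first bound. ∎

### D.2 The Quadratic Term

Let $\mu=e/4$. Divide the segments into blocks of length $2m+1$, where $m$ is a large constant. Start from the constant trace 1. For each block with middle index $n$, add $\xi\mu\chi_n$, where $\xi\in\{0,1\}$ is an independent fair bit. The prediction is always the constant 1.

Consider the block $\{n-m,\dots,n+m\}$. While lateness is at most $\frac14$ in magnitude,

$$r_k=1+s_k-s_{k-1}+\xi\mu\,\mathbf 1\{k=n\}.\tag{8}$$

Call such a lateness sequence *pinned* if it vanishes outside $\{n-m+2,\dots,n+m-2\}$. Let $f_\xi$ be the least value of $\sum_k\ell_k^\omega$ over the block among pinned sequences. Taking $s=0$ shows that $f_0=0$ and $f_1\le C\mu^2$. The minimizers therefore have $s_k$ and $r_k-1$ of size $O(\mu)$. They concatenate into a feasible comparator that pays $f_\xi$ in each block.

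Fix the bits of all other blocks. Let $F_\xi$ be the controller's value of $\sum_k\ell_k^\omega$ in this block. By (1), it suffices to prove

$$F_0+F_1\ge f_1+c\mu^2.\tag{9}$$

We may assume $F_0+F_1\le f_1+\mu^2$. In both runs, we then have $\sum_k\big(s_k^2+(r_k-1)^2\big)\le C\mu^2$ over the block, with $C$ independent of $m$.

**Truncation.** Consider the run with $\xi=1$. By averaging, each of the ranges $[n-m+2,n-3]$ and $[n+3,n+m-2]$ contains two consecutive entries whose squares sum to at most $C\mu^2/m$. Keep these two pairs and everything between them, and set all other entries to zero.

The result is pinned. Its nonzero cost terms are those of the run, apart from four terms of size $O(\mu^2/m)$. It therefore costs at most $F_1+C\mu^2/m$, and so

$$F_1\ge f_1-C\mu^2/m.\tag{10}$$

**Deleting a step.** Let $\vartheta>0$ be small, and suppose that $F_0\le\vartheta^2\mu^2$. The two runs agree through the selection of $r_n$, because $t_{n-1}<n-\frac34$. Thus $s_{n-1}$, $r_{n-1}-1$, and $r_n-1$ are $O(\vartheta\mu)$ in both. By (8), the run with $\xi=1$ has $s_n=-\mu+O(\vartheta\mu)$.

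Delete $s_n$ from the truncated sequence and shift the later entries one place to the left. The new sequence is still pinned. By (8), its bitrates are

$$r_n'=r_{n+1}+r_n-1,\qquad r_k'=r_{k+1}\quad(k>n).$$

The terms $B(s_n)\ge c\mu^2$ and $H(r_n,r_{n-1})\ge0$ disappear. The terms $H(r_{n+1},r_n)$ and $H(r_{n+2},r_{n+1})$ become $H(r_n',r_{n-1})$ and $H(r_{n+2},r_n')$. Their arguments move by $O(\vartheta\mu)$ in a region where $\nabla H=O(\mu)$. All other terms are only reindexed. Hence

$$f_1\le F_1+C\mu^2/m+C\vartheta\mu^2-c\mu^2.\tag{11}$$

Choose $\vartheta$ small and then $m$ large. If $F_0\le\vartheta^2\mu^2$, then (11) gives (9). Otherwise (10) gives (9). ∎

## E PROOF FOR INTERVAL AVERAGES

It remains to prove the lower bound in Theorem 4.5. Use the construction of Appendix C.2 with $\Phi\equiv2a$, so that $h=2\lambda_0a^2$.

The function $\psi_n'(t-\tau_n)$ has integral zero. Its support lies strictly between two consecutive integers, because $2h<|\sigma_n|\le\frac1{16}$. No interval average therefore depends on any sign $\xi_n$. The controller learns nothing about $\xi_n$ before time $n-\frac14$, even if it knows all future averages.

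The argument of Appendix C.2 now applies with epochs of constant length $X+2$. It gives $\mathrm{Reg}\ge ch^2\ge ca^4$. ∎
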